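# Limits of the Markov property in the nonparametric graphical model for counts

Claude

*Autonomous unpublished manuscript*

## Abstract

The CONGA model of Roy and Dunson describes multivariate counts by a pairwise Markov random field whose node parameters are independent random effects. A missing edge implies conditional independence when the effects are held fixed. We determine how much of this property survives, in the worst case, for the observed counts. If the effects and the total interaction at each node are bounded, the conditional mutual information summed over the missing edges of a $P$-node graph is $O(P^{3/2})$. Our main result is a family of examples that attains this order, with degrees and parameters bounded by large constants and effects taking at most two values. In these examples the local Markov property fails even approximately, for every graph of maximum degree $o(P)$. A constant fraction of the nodes have no approximate Markov blanket of less than linear size. For strongly log-concave effects, by contrast, the sum is $O(P)$.

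## 1 Introduction

A graphical model is useful largely because a few neighbors summarize everything that the other variables say about a node. For counts, this property is hard to combine with flexibility. The Poisson auto-model of Besag (1974) has it but permits only negative dependence. Yang et al. (2013) and Inouye et al. (2016) removed the sign restriction within parametric families. Poisson log-normal models (Aitchison and Ho, 1989) accommodate over-dispersion, but their graph describes a latent vector.

Roy and Dunson (2020) set latent-graph models aside for this reason and proposed COunt Nonparametric Graphical Analysis (CONGA). Its edges act directly on the counts through a bounded transformation. Flexibility comes from random node effects, which are independent across nodes and have unknown distributions. Roy and Dunson prove that a zero edge coefficient gives conditional independence, with the effects held fixed. The effects are unobserved, however, and are drawn afresh for each observation. This article asks how far the theorem extends to the distribution of the data.

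Some loss is to be expected. The effects and counts form a chain graph, whose separation rules (Frydenberg, 1990) guarantee no conditional independence among connected counts once the effects are hidden. Those rules do not measure the loss. In statistical mechanics, Külske (1999, 2001) showed that the joint law of a random field Ising model and its disorder can have almost surely discontinuous conditional probabilities. That work concerns a fixed infinite-volume law, for which martingale convergence still gives each site a finite approximate Markov blanket.

The closest quantitative work concerns Markov fields observed through noise. Zhang and Gopalakrishnan (2025) proved decay of conditional mutual information at high temperature. They also used error-correcting codes to obtain long-range conditional information between extended regions at low temperature. Sang and Hsieh (2025) related such behavior to decoding thresholds, and the gap between local and optimal decoding is well known (Méasson et al., 2008). In these settings the hidden field carries the dependence and the noise acts separately at each site. In CONGA the hidden variables are independent, and each multiplies only its own count.

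We prove matching upper and lower bounds. With bounded parameters, the conditional mutual information summed over missing edges is $O(P^{3/2})$. There are bounded-degree models in which a constant fraction of all pairs have conditional information at least of order $P^{-1/2}$. In the same models, a constant fraction of the nodes keep a constant amount of dependence on the rest after conditioning on any $cP$ other nodes, for a fixed $c>0$. Thus the pairwise Markov property survives on average, at a sharp rate, while the local Markov property can be lost altogether.

The upper bound is related to bounds on posterior correlations that average over a small perturbation of the model (Montanari, 2008; Barbier, 2021). Ours holds at every parameter value. Reeves and Pfister (2019) discuss the connection between posterior correlations and phase transitions, which also underlies the example.

Section 2 sets out the model and Section 3 states the results. Section 4 describes the example, and Section 5 discusses its scope. Proofs are in the Appendix.

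## 2 Modeling

Let $G$ be a graph on $V=\{1,\ldots,P\}$, with neighborhoods $\mathcal N(j)$. For a count vector $X$ and a set $S\subseteq V\setminus\{j\}$, define the conditional mutual informations
$$
I_{jl}=I(X_j;X_l\mid X_{-(j,l)}),\qquad J_j(S)=I(X_j;X_{V\setminus(S\cup\{j\})}\mid X_S).
$$
The pairwise Markov property says that $I_{jl}=0$ for every missing edge. The local Markov property says that $J_j(\mathcal N(j))=0$ for every $j$. We regard $S$ as an approximate Markov blanket of $j$ when $J_j(S)$ is small. This quantity is the expected Kullback–Leibler divergence between the laws of $X_j$ given $X_{-j}$ and given $X_S$. It cannot increase when $S$ is enlarged.

### 2.1 Model

Fix $\theta>0$, and put $F(x)=(\arctan x)^\theta$ and $U=(\pi/2)^\theta$. Given effects $\alpha_j=\log\lambda_j$, CONGA has probability mass function (pmf)
$$
p(x\mid\alpha)=\frac1{A(\lambda)}\prod_{j}\frac{\lambda_j^{x_j}}{x_j!}\exp\Big\{-\sum_{j<l}\beta_{jl}F(x_j)F(x_l)\Big\},\qquad x\in\{0,1,\ldots\}^P. \tag{1}
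$$
The matrix $\beta$ is symmetric with zero diagonal, and its nonzero entries define $G$. The effects $\alpha_j\sim G_j$ are independent. All information quantities below refer to the observed law $p(x)=E\,p(x\mid\alpha)$. The normalizing constant $A$ couples the effects in this average, so $p(x)$ need not factorize over $G$.

Writing $e_j$ for the $j$th unit vector, (1) gives
$$
(x_j+1)\,p(x+e_j\mid\alpha)=\lambda_jb_j(x)\,p(x\mid\alpha), \tag{2}
$$
where $b_j(x)=\exp[-\{F(x_j+1)-F(x_j)\}\sum_l\beta_{jl}F(x_l)]$. We write $m_j(x)=E(\lambda_j\mid X=x)$.

### 2.2 Prior structure

Roy and Dunson give the laws $D_j$ of the $\lambda_j$ independent Dirichlet process priors, with a gamma base measure and gamma-distributed precisions. Theorem 1 concerns draws from this prior. Theorems 2 and 3 concern fixed effect distributions.

## 3 Theoretical properties

We first record that no exact conditional independence of a pair, given the rest, survives within a connected component.

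**Theorem 1.** *Fix any $\beta$. For prior-almost every $(D_1,\ldots,D_P)$, we have $I_{jl}=0$ if and only if $j$ and $l$ lie in different connected components of $G$.*

The useful question is therefore quantitative. We let $P$ grow with $\theta$ fixed, under the following conditions.

*Assumptions*

1. $G_j([-T,T])=1$ for every $j$.
2. $\sum_l|\beta_{jl}|\le B$ for every $j$.

The first is the support condition in the consistency theorem of Roy and Dunson. The second holds whenever degrees and coefficients are bounded. Under these conditions, conditional dependence can be read from the posterior of the effects given one observation.

**Lemma 1.** *Under Assumptions 1–2, for every integer $K\ge0$ there are positive constants $C=C(\theta,T,B)$ and $c_K=c_K(\theta,T,B)$ with the following properties. If $\mathcal N(j)\subseteq S\subseteq V\setminus\{j\}$ and $\bar m_j=E(\lambda_j\mid X_j,X_S)$, then*
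$$
c_KE\{(m_j-\bar m_j)^2\,1(X_j\le K)\}\le J_j(S)\le C\,E(m_j-\bar m_j)^2. \tag{3}
$$
*If $j\ne l$ and $\beta_{jl}=0$, then*
$$
c_KE\{\operatorname{cov}(\lambda_j,\lambda_l\mid X)^2\,1(X_j,X_l\le K)\}\le I_{jl}\le C\,E\{\operatorname{cov}(\lambda_j,\lambda_l\mid X)^2\}. \tag{4}
$$

**Theorem 2.** *Under Assumptions 1–2, every node $j$ satisfies*
$$
\sum_{l\ne j:\ \beta_{jl}=0}I_{jl}\le C(\theta,T,B)\sqrt P .
$$
*If, in addition, each $G_l$ has a density $e^{-\Psi_l}$ on $[-T,T]$ with $\Psi_l''\ge\omega>0$, the bound improves to a constant $C(\theta,T,B,\omega)$.*

The second statement covers log-normal and gamma intensities truncated to $[e^{-T},e^T]$. Our main result shows that the first cannot be improved for general effects, and that it has no analogue for Markov blankets.

**Theorem 3.** *For every $\theta>0$ there are constants $d_0,T,B,c>0$ with the following property. For all sufficiently large $P$, there is a model (1) satisfying Assumptions 1–2, with maximum degree at most $d_0$ and each $G_j$ supported on at most two points, in which:*

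*(a) at least $cP^2$ pairs with $\beta_{jl}=0$ have $I_{jl}\ge cP^{-1/2}$;*

*(b) at least $cP$ nodes $j$ have $J_j(S)\ge c$ for every $S\subseteq V\setminus\{j\}$ with $|S|\le cP$.*

For sufficiently large fixed $T$ and $B$, the two theorems give
$$
\sup\ \sum_{j<l:\ \beta_{jl}=0}I_{jl}\ \asymp\ P^{3/2},
$$
where the supremum is over models satisfying Assumptions 1–2. Part (b) is also optimal up to constants, since a blanket never needs more than $P-1$ nodes.

Part (b) rules out repairing the model by choosing another sparse graph. Let $\tilde p$ be any positive pmf that is locally Markov for a graph of maximum degree at most $cP$, with neighborhoods $S_j$. Its potentials may be arbitrary. Its excess pseudo-likelihood risk in the example satisfies
$$
\sum_jE\log\frac{p(X_j\mid X_{-j})}{\tilde p(X_j\mid X_{-j})}\ \ge\ \sum_jJ_j(S_j)\ \ge\ c^2P .
$$

## 4 Construction

The example makes recovery of the effects from the counts a decoding problem, and places that problem at its threshold. We use the parity-check ensemble of Gallager (1963), with the expansion property used by Sipser and Spielman (1996). Assigning one unit to each pattern is a device familiar from Boltzmann machines (Le Roux and Bengio, 2008).

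Put $r=320$ and $\gamma=1/(2000r^2)$, and let $N$ be a multiple of $r$. Choose five partitions of $\{1,\ldots,N\}$ into blocks of size $r$, giving $N/64$ blocks in all, such that
$$
\text{each set } W \text{ with } |W|\le\gamma N \text{ is met in exactly one point by at least } |W| \text{ blocks.} \tag{5}
$$
Blocks from different partitions are counted as distinct.

For an integer $k\ge1$, put
$$
\phi(u)=F(u)-F(k),\qquad f_\pm=|\phi(k\pm1)|,\qquad w_\pm(u)=f_\pm\,(u-k)-\phi(u).
$$
Thus $w_\pm$ vanishes at $k$ and $k\pm1$. Choose $k=k(\theta)$ so that $f_->f_+$ and, for some $c_0>0$,
$$
w_\pm(u)\ge c_0|u-k|\quad\text{for all counts }u\notin\{k,k\pm1\}. \tag{6}
$$
The Appendix verifies that both choices are possible.

The model has large constants $\kappa$, $h$ and $\Lambda$, chosen in that order, and a tuning parameter $z\in[-z_0,z_0]$, where $z_0=h/(4r)$. There are three types of node.

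(i) *Signals.* For $i\le N$, signal $i$ has count $x_i$ and effect
$$\alpha_i=-\kappa hf_{\sigma_i}+z\sigma_i,$$
where $\sigma_1,\ldots,\sigma_N$ are independent uniform signs. All other effects are constants.

(ii) *Detectors.* There is a detector $a=(\Gamma,\tau)$ for each block $\Gamma$ and each pattern $\tau\in\{\pm1\}^\Gamma$ with product $-1$. We write $i\in a$ for $i\in\Gamma$. The detector has count $y_a$ and parameters
$$
\alpha_a=-\kappa hf_+-h(r-\tfrac12),\qquad \beta_{ai}=-\frac{h\tau_i}{f_+f_{\tau_i}}\quad(i\in a).
$$

(iii) *Anchors.* Each signal or detector $v$ has one further neighbor $v^*$, joined only to $v$. We set $\alpha_{v^*}=\log\Lambda$ and $\beta_{vv^*}=-g_v/U$, where $g_v=\kappa h+F(k)\sum_{l\ne v^*}\beta_{vl}$.

The number of nodes is a fixed multiple of $N$, and degrees are at most $5\cdot2^{r-1}+1$. All parameters are bounded uniformly in $N$ and $z$.

The mechanism is as follows. Call a block odd if the product of its signs $\sigma_i$ is $-1$. The anchors hold $x_i$ in $\{k,k+\sigma_i\}$ with high probability, so a signal either hides or reveals its sign. An odd block activates its matching detector, which forces the signals of that block to reveal themselves. A signal can hide only if all five of its blocks are even, and $z$ controls how often it does so.

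The hidden signs must then satisfy known parity checks, although all signs were drawn independently. At least $N/32$ signals are eligible to hide on average, and there are only $N/64$ checks. As $z$ decreases, decoding must therefore break down. We choose $z$ at this transition, where revealing $O(\sqrt N)$ further signs changes the posterior means of order $N$ effects.

## 5 Discussion

The graph in CONGA describes dependence given the random effects, and the theorem of Roy and Dunson is correct in that sense. Under bounded parameters, its extension to the data is an average pairwise statement with worst-case rate $P^{-1/2}$. Independence of the effects and sparsity of $\beta$ do not ensure that the counts have small approximate blankets.

Theorem 3 is a worst-case result with very large degree and parameter bounds. It makes no claim about a particular fitted model or about weak interactions. Exact degeneracy of the effects is not needed, however. The pmf $p$ is pointwise continuous under weak convergence of the $G_j$, and Kullback–Leibler divergence is lower semicontinuous. For each $P$ and the constructed $\beta$, conclusions (a) and (b) therefore hold with $c/2$ on a weak neighborhood of the constructed effect distributions. That neighborhood has positive prior probability.

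The example uses an expanding graph and interactions of both signs. We leave open the sharp order for lattices and for purely attractive interactions.

## Appendix

### Proof of Theorem 1

Different components are independent. Suppose that $j$ and $l$ are connected. It suffices to show that, almost surely,
$$
Q=p(0)p(e_j+e_l)-p(e_j)p(e_l)\ne0 .
$$
Use the stick-breaking representation of each $D_v$ (Sethuraman, 1994), and condition on everything except the first two stick fractions at each node. These fractions have a joint density, and $Q$ is a polynomial in them. We need only find one point at which this polynomial is nonzero.

If $\beta_{jl}\ne0$, set all first fractions to one. Then $Q=\lambda_j\lambda_l(e^{-\beta_{jl}F(1)^2}-1)/A^2\ne0$.

If $\beta_{jl}=0$, choose the fractions so that $D_j$ is uniform on its first two atoms $s,s'$, $D_l$ is uniform on its first two atoms $t,t'$, and each other $D_v$ is a point mass. Suppressing the other arguments of $A$,
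$$
16Q=(s-s')(t-t')\Big\{\frac1{A(s,t)A(s',t')}-\frac1{A(s,t')A(s',t)}\Big\}.
$$
The atoms have a joint density. It thus suffices that the entire function $A(s,t)A(s',t')-A(s,t')A(s',t)$ of all the atoms is not identically zero.

Set the other intensities to one along a shortest path from $j$ to $l$, and to zero elsewhere. If the function vanished, the coefficients of $1,s,t,st$ in $A$ would form a singular $2\times2$ matrix. That matrix is a product of the kernels $\exp\{-\beta_eF(u)F(v)\}$ along the path, separated by diagonal weights $1/u!$. All ordered $2\times2$ minors of the kernel for edge $e$ have the strict sign of $-\beta_e$. The Cauchy–Binet formula expresses the determinant as a convergent sum of nonzero terms of one sign, a contradiction. ∎

### Proof of Lemma 1

Let $L=e^{T+BU^2}$. Call a positive pmf $p$ on the nonnegative integers *regular* if its rate $\rho_p(s)=(s+1)p(s+1)/p(s)$ lies in $[1/L,L]$ for all $s$. Iterating this bound gives
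$$
p(s)\ge e^{-L}L^{-s}/s!,\qquad \sum_{u\ge s}p(u)\le e^Lp(s).
$$
For regular $p,q$ we claim
$$
c_K\max_{s\le K}\{\rho_p(s)-\rho_q(s)\}^2\le \mathrm{KL}(p\,\|\,q)\le C\sum_sp(s)\{\rho_p(s)-\rho_q(s)\}^2. \tag{7}
$$
The right side is a variant of the Poisson log-Sobolev inequality of Bobkov and Ledoux (1998). The left side follows from Pinsker's inequality, since $p(s)$ and $q(s)$ are bounded below for $s\le K$.

For the right side, let $o_p(s)=\sum_{u>s}p(u)/p(s)$, which lies in $[1/\{L(s+1)\},e^L]$. The recursion $o_p(s)=\rho_p(s)\{1+o_p(s+1)\}/(s+1)$ yields
$$
p(s)\{o_p(s)-o_q(s)\}=\sum_{u\ge s}p(u)\frac{\rho_p(u)-\rho_q(u)}{u+1}\{1+o_q(u+1)\}.
$$
Apply the chain rule to the successive decisions whether a count equals $s$ or exceeds it, and bound each Bernoulli divergence by its chi-squared divergence. With Cauchy–Schwarz, this gives
$$
\mathrm{KL}(p\,\|\,q)\le\sum_sp(s)\frac{\{o_p(s)-o_q(s)\}^2}{o_q(s)}
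\le C\sum_s(s+1)\sum_{u\ge s}p(u)\frac{\{\rho_p(u)-\rho_q(u)\}^2}{(u+1)^2}.
$$
Exchanging the sums proves (7).

A regular pmf also satisfies a Poincaré inequality. With $\nabla f(u)=f(u+1)-f(u)$,
$$
\operatorname{var}_pf\le E_p\{f-f(0)\}^2\le\sum_u\{\nabla f(u)\}^2\sum_{s>u}sp(s)\le Le^LE_p(\nabla f)^2. \tag{8}
$$

Now average (2), as in the formula of Robbins (1956). The law of $X_j$ given $X_{-j}$ is regular with rate $b_jm_j$. Since $b_j$ depends only on $j$ and its neighbors, the law given $X_S$ is regular with rate $b_j\bar m_j$. Thus (7) proves (3).

Let $\nabla_lf(x)=f(x+e_l)-f(x)$. By (2), the posterior of the effects at $x+e_l$ is the posterior at $x$ reweighted by $\lambda_l$. Hence
$$
\nabla_lm_j(x)=\operatorname{cov}(\lambda_j,\lambda_l\mid X=x)/m_l(x). \tag{9}
$$
Take $S=V\setminus\{j,l\}$, so that $J_j(S)=I_{jl}$ and $\bar m_j=E(m_j\mid X_{-l})$. The upper bound in (4) follows from (3), (9), and (8) applied to $X_l$ given $X_{-l}$. For the lower bound, use
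$$
\{\nabla_lm_j(x)\}^2\le2(m_j-\bar m_j)^2(x)+2(m_j-\bar m_j)^2(x+e_l),
$$
together with $p(x)\le L(K+1)p(x+e_l)$ for $x_l\le K$. ∎

### Proof of Theorem 2

Put $\Xi=\sum_l\{X_l-\lambda_lb_l(X)\}$. For a function $f(\lambda,x)$ of at most polynomial growth in $x$, (2) gives the Stein–Chen type identity
$$
E(\Xi f)=\sum_lE(\lambda_lb_l\nabla_lf). \tag{10}
$$
We have $|\nabla_lb_l|\le C$ and $|\nabla_lb_v|\le C|\beta_{lv}|$ for $v\ne l$. Therefore $|\nabla_l\Xi|\le C$, and taking $f=\Xi$ gives $E\Xi^2\le CP$.

Next take $f=\{\lambda_j-m_j(x)\}^2$. The reweighting used for (9) shows that
$$
\begin{aligned}
E(\lambda_l\nabla_lf\mid X=x)&=m_l(x)\,E\big[\{\lambda_j-m_j(x+e_l)\}^2-\{\lambda_j-m_j(x)\}^2\mid X=x+e_l\big]\\
&=-m_l(x)\{\nabla_lm_j(x)\}^2.
\end{aligned}
$$
Consequently
$$
\sum_lE\{b_lm_l(\nabla_lm_j)^2\}=-E(\Xi f)\le e^{2T}(E\Xi^2)^{1/2}\le C\sqrt P .
$$
Equations (4) and (9) prove the first claim.

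For the second, we use the inequality of Brascamp and Lieb (1976): a density $e^{-\Psi}$ on a convex set, with the Hessian of $\Psi$ at least $\omega I$, satisfies $\operatorname{var}f\le\omega^{-1}E\|\operatorname{grad}f\|^2$. This applies to $\alpha$ given $X=x$, because $\log A$ is convex in $\alpha$. Applying it to linear combinations of the $e^{\alpha_l}$ shows that $\operatorname{cov}(\lambda\mid X=x)$ has operator norm at most $e^{2T}/\omega$. Each row has squared Euclidean norm at most $e^{4T}/\omega^2$, and (4) completes the proof. ∎

### Proof of Theorem 3

In this proof, $C_\theta$ and $O(1)$ denote bounds that depend on $\theta$ but not on $h$. Constants $c,C$ may also depend on $h$. None depends on $N$ or $z$. We fix $\kappa$, then $h$, then $\Lambda$, all in terms of $\theta$, and finally take $N$ large. Hamming distance is denoted by $d$.

**Step 1. The choices (5) and (6).** Draw the five partitions independently and uniformly. For a set $W$ of size $1\le s\le\gamma N$, expose its $5s$ block memberships in turn. Each falls in a previously used block with conditional probability at most $2rs/N$. Meeting fewer than $3s$ blocks requires at least $2s$ such repetitions. The probability that this occurs for some $W$ is at most
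$$
\sum_{1\le s\le\gamma N}(eN/s)^s\,2^{5s}(2rs/N)^{2s}\le\sum_{s\ge1}4^{-s}<1 .
$$
If $5s$ memberships occupy at least $3s$ blocks, at least $s$ blocks are occupied exactly once. This proves (5).

The sign of $F''(u)$ is that of $\theta-1-2u\arctan u$, so $F$ is strictly concave beyond some $u_0$. For $k>u_0+1$, this gives $f_->f_+$ and $w_\pm(u)>0$ for counts $u\ge u_0$ outside $\{k,k\pm1\}$. For $u<u_0$,
$$w_\pm(u)\ge F(k)-F(u_0)-kf_-,$$
which is positive for large $k$ because $f_-=O(k^{-2})$. Since $w_\pm$ grows linearly, (6) follows.

**Step 2. Deviations from the intended behavior are rare.** Summing out the anchor of a node $v$ with count $u$ gives the factor $e^\Lambda E\exp\{g_vF(u)F(\Pi)/U\}$, where $\Pi\sim\mathrm{Poisson}(\Lambda)$. Its ratio to $e^{\Lambda+g_vF(u)}$ tends to one as $\Lambda\to\infty$, uniformly in $u$, $v$ and $N$. Choose $\Lambda$ so that this ratio lies in $[1/2,2]$. Collecting terms in (1),
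$$
\begin{aligned}
p(x,y\mid\sigma)\propto{}&\prod_a\psi_a(y_a)\,e^{-\kappa hw_+(y_a)-h(r-1/2)(y_a-k)}\\
&\times\prod_i\psi_i(x_i)\,e^{-\kappa hw_{\sigma_i}(x_i)+z\sigma_i(x_i-k)+t_i\phi(x_i)} .
\end{aligned} \tag{11}
$$
Here $1/2\le u!\,\psi_v(u)\le2$, and $t_i=-\sum_{a\ni i}\beta_{ai}\phi(y_a)$ satisfies $|t_i|\le C_\theta h$, whatever the value of $\kappa$.

Given $(\sigma,y)$, the signals are independent. Let $Z_i$ be the sum over $x_i$ of the $i$th signal factor, and put
$$
s_i=t_i\phi(k+\sigma_i)=h\sum_{a=(\Gamma,\tau)\ni i}\frac{\phi(y_a)}{f_+}\cdot\frac{\sigma_i\tau_if_{\sigma_i}}{f_{\tau_i}} .
$$
By (6), for large $\kappa$ and all $h\ge1$,
$$
\begin{gathered}
\Pr(x_i=u\mid\sigma,y)\le C_\theta e^{-h|u-k|}\quad\text{for }u\notin\{k,k+\sigma_i\},\\
\log\frac{\Pr(x_i=k+\sigma_i\mid\sigma,y)}{\Pr(x_i=k\mid\sigma,y)}=z+s_i+O(1),\qquad \log Z_i=(z+s_i)_++O(1).
\end{gathered} \tag{12}
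$$
The two values of a signal effect differ by $\Delta=\kappa h(f_--f_+)+2z$. Enlarging $\kappa$, we may assume $h\le\Delta\le C_\theta h$.

For $a=(\Gamma,\tau)$, put $y_a^*(\sigma)=k+1(\sigma_\Gamma=\tau)$. Call a detector *faulty* if $y_a\ne y_a^*$, and a signal *faulty* if $x_i\notin\{k,k+\sigma_i\}$.

**Lemma 2.** *There is $c_\theta>0$ such that, for large $h$ and $\epsilon=e^{-c_\theta h}$,*
$$
\Pr(\text{all nodes of }W\text{ are faulty}\mid\sigma)\le\epsilon^{|W|}
$$
*for every $\sigma$ and every set $W$ consisting only of detectors or only of signals.*

*Proof.* For signals this follows from (12). For detectors, sum out $x$ and condition on $\sigma$ and $y_{-a}$. Changing $y_a$ changes $\sum_i\log Z_i$ by at most $C_\theta h$. By (6), for large $\kappa$, the probability that $y_a\notin\{k,k+1\}$ is at most $C_\theta e^{-h}$.

Raising $y_a$ from $k$ to $k+1$ adds $h$ to $s_i$ if $\tau_i=\sigma_i$, and lowers $s_i$ otherwise. If $\tau\ne\sigma_\Gamma$, the log odds of $k+1$ against $k$ are therefore at most
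$$
-h(r-\tfrac12)+h(r-1)+O(1)=-h/2+O(1).
$$

Call two detectors *linked* if their blocks intersect, and call $a$ *wild* if $y_a\notin\{k,y_a^*\}$. Suppose that $\tau=\sigma_\Gamma$ and that no other detector linked to $a$ is wild. Then $s_i\ge0$ for all $i\in a$ when $y_a=k$. The same log odds are now at least
$$
-h(r-\tfrac12)+r(h-z_0)-O(1)=h/4-O(1).
$$

Let $E_a$ be the event that $a$ is wild, or that $a$ is faulty while no other detector linked to it is wild. We have shown that $\Pr(E_a\mid\sigma,y_{-a})\le C_\theta e^{-h/4}$. If $a$ and $a'$ are unlinked, $E_{a'}$ does not involve $y_a$. The bounds therefore multiply over any set of pairwise unlinked detectors.

A detector is linked to at most $n_0=5r2^{r-1}$ detectors, including itself. If it is faulty, $E_a$ occurs for one of these. Greedily choose $W'\subseteq W$ with $|W'|\ge|W|/n_0^3$ and mutual link distances at least four. A union bound over the choice of $a$ for each member of $W'$ gives $(n_0C_\theta e^{-h/4})^{|W'|}$, which proves the lemma. ∎

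Put $\delta=\sqrt\epsilon$ and $\eta=\gamma/100$. Since $\delta$ decays exponentially in $h$, we may assume
$$
\delta\le\eta,\qquad \Delta\delta\le\eta\gamma/8 . \tag{13}
$$

**Step 3. A gap in the posterior.** The posterior of the signs given all counts depends only on $x$:
$$
\pi_x(\sigma')\propto A(\lambda(\sigma'))^{-1}\exp\Big(\frac\Delta2\sum_i\sigma_i'x_i\Big). \tag{14}
$$
A unit change in one $x_i$ changes each posterior probability by a factor between $e^{-\Delta}$ and $e^\Delta$.

Given $(\sigma,x)$, call $\sigma'$ *near* if $d(\sigma,\sigma')\le\delta N$. Call it *far* if at least $\gamma N/2$ indices have both $\sigma_i'\ne\sigma_i$ and $x_i=k$. Let $q(\sigma,x)$ be the posterior mass of near vectors, and $\mu(\sigma,x)$ the mass of vectors that are neither near nor far.

Draw $\sigma'$ from $\pi_x$, independently of $\sigma$ given $X$. Then $(\sigma',X)$ has the same law as $(\sigma,X)$. By Lemma 2, the probability of at least $n=\lceil\delta N/2\rceil$ faulty detectors is at most $(e2^rN\epsilon/n)^n\le e^{-\delta N/2}$ for large $h$. The same bound holds for signals. With probability at least $1-4e^{-\delta N/2}$, both $(\sigma,X)$ and $(\sigma',X)$ thus have fewer than $\delta N/2$ faults of each type.

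On this event, $y^*(\sigma)$ and $y^*(\sigma')$ differ in fewer than $\delta N$ places. A block containing exactly one disagreement between $\sigma$ and $\sigma'$ is odd for exactly one of them, so it contributes such a place. If $d(\sigma,\sigma')\le\gamma N$, then (5) forces $\sigma'$ to be near. Otherwise $\sigma'$ is far, because a disagreement with $x_i\ne k$ makes signal $i$ faulty for one of the two vectors. Hence $E\mu\le4e^{-\delta N/2}$, and
$$
\Pr(\mu>e^{-\delta N/4})\le4e^{-\delta N/4}. \tag{15}
$$

Define
$$
R(\sigma,x)=-\log\sum_{\sigma'}\pi_x(\sigma')\,e^{-\{d(\sigma,\sigma')-\delta N\}_+}.
$$
Then $0\le R\le N$ and
$$
q\le e^{-R}\le q+\mu+e^{-\gamma N/4}. \tag{16}
$$
Moreover, $R$ is $1$-Lipschitz in $\sigma$ for Hamming distance and $\Delta$-Lipschitz in $x$ for $\ell_1$ distance.

**Step 4. Fluctuations of $R$.**

**Lemma 3.** *For large $h$ there is $C_1\ge1$ such that $\operatorname{var}R\le C_1N$ for all $N$ and $z$.*

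*Proof.* We use the Efron–Stein inequality: the variance of a function of independent variables is at most half the sum of its mean squared changes when each variable is resampled.

Given $(\sigma,y)$, the $x_i$ are independent with bounded second moments, so $\operatorname{var}(R\mid\sigma,y)\le CN$. Put $R_1(\sigma,y)=E(R\mid\sigma,y)$. An arbitrary change in one $\sigma_i$ or one $y_a$ affects the laws of at most $r$ signals, each of bounded mean. It thus changes $R_1$ by at most $C$.

We next use disagreement clusters, following van den Berg (1993). Let $\sigma$ and $\tilde\sigma$ be equal, or differ at a single index $i_0$. Draw $y$ and $\tilde y$ independently from their respective conditional laws. A *cluster* is a connected component of $\{a:y_a\ne\tilde y_a\}$ under linking.

The vectors $y^*(\sigma)$ and $y^*(\tilde\sigma)$ differ in at most five places. Elsewhere, a disagreement requires a fault in one of the two copies. By Lemma 2, a given set of $s$ detectors consists entirely of disagreements with probability at most $(2\epsilon)^{s-5}$. At most $n_0^{2s}$ connected sets of size $s$ contain a given detector. Once $2\epsilon n_0^2\le1/2$, the cluster at any detector has bounded expected size.

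The law of $y$ given $\sigma$ is proportional to a product of single-detector factors and the factors $Z_i$. The detectors in any $Z_i$ are mutually linked, so each factor meets at most one cluster. Exchanging $y$ and $\tilde y$ on a cluster therefore preserves their joint probability and the set of clusters. The only exception arises when $\sigma\ne\tilde\sigma$, for the cluster $\mathcal C_0$ meeting $Z_{i_0}$, which may be empty.

First take $\sigma=\tilde\sigma$, and condition on the orbit of $(y,\tilde y)$ under cluster exchanges. The clusters have independent uniform orientations. The difference $R_1(\sigma,y)-R_1(\sigma,\tilde y)$ has conditional mean zero, and exchanging a cluster $\mathcal C$ changes it by at most $C|\mathcal C|$. Efron–Stein gives
$$
2\operatorname{var}(R_1\mid\sigma)\le C\,E\sum_{\mathcal C}|\mathcal C|^2\le CN .
$$

Now take $\sigma\ne\tilde\sigma$ and exchange all clusters except $\mathcal C_0$. This preserves the joint law, and sends $y$ to a vector that agrees with the original $\tilde y$ outside $\mathcal C_0$. Hence
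$$|E(R\mid\sigma)-E(R\mid\tilde\sigma)|\le C(1+E|\mathcal C_0|)\le C.$$
Efron–Stein gives $\operatorname{var}E(R\mid\sigma)\le CN$. Adding the three variances proves the lemma. ∎

**Step 5. Choosing $z$.** If no detector containing $i$ is faulty, then $s_i$ equals $h$ times the number of odd blocks containing $i$.

At $z=z_0$, Lemma 2 and (12) therefore show that $\Pr(x_i\ne k+\sigma_i)\to0$ as $h\to\infty$, uniformly in $i$ and $N$. The same holds with $\sigma'$ in place of $\sigma$. For large $h$ we get $E\,d(\sigma,\sigma')\le\gamma N/10$, so $\sigma'$ is far with probability at most $1/5$. For large $N$, it follows that $Eq\ge3/4$ and $\Pr(q\ge1/2)\ge1/2$. By (16) and Chebyshev's inequality,
$$
ER\le\log2+\sqrt{2C_1N}\qquad(z=z_0). \tag{17}
$$

At $z=-z_0$, let $x_i^*=k+\sigma_i$ if $i$ lies in an odd block, and $x_i^*=k$ otherwise. Lemma 2 and (12) give $E|x_i-x_i^*|\to0$ uniformly as $h\to\infty$. The entropy of the integer variable $x_i-x_i^*$ then also tends to zero, by comparison with a two-sided geometric law.

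The vector $x^*$ is determined by the $N/64$ block parities and the signs in the odd blocks. Five homogeneous parity equations hold with probability at least $1/32$, so on average at most $31N/32$ indices lie in odd blocks. Thus $x^*$ has entropy at most $(63/64)N\log2$. For large $h$, the entropy of $x$ is at most $(127/128)N\log2$.

Let $p_{\rm sig}$ be the marginal pmf of $x$. By Markov's inequality, $p_{\rm sig}(x)\ge2^{-255N/256}$ with probability at least $1/255$. On this event, every $\sigma'$ has $\pi_x(\sigma')\le2^{-N}/p_{\rm sig}(x)\le2^{-N/256}$. Splitting the sum defining $R$ at distance $2\delta N$ gives, for large $h$,
$$
e^{-R}\le2^{-N/256}\{e/(2\delta)\}^{2\delta N}+e^{-\delta N}\le2e^{-\delta N}.
$$
Chebyshev's inequality now gives
$$
ER\ge\delta N-\log2-\sqrt{255C_1N}\qquad(z=-z_0). \tag{18}
$$

We now fix $h$, and with it $\Lambda$. Put $K_0=\sqrt{C_1/\eta}$. The mean $ER$ is continuous in $z$, since $R$ is bounded and both $R$ and the joint pmf are pointwise continuous. By (17) and (18), for large $N$ we can choose $z$ with $ER=2K_0\sqrt N$. This completes the definition of the model.

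With probability at least $1-\eta$, we have $K_0\sqrt N\le R\le3K_0\sqrt N$. By (15) and (16), for large $N$ the following hold together with probability at least $1-2\eta$:
$$
q\ge\tfrac12e^{-3K_0\sqrt N},\qquad q+\mu\le\eta,\qquad \mu\le e^{-\delta N/4}. \tag{19}
$$

**Step 6. A small perturbation permits decoding.** Select each index with $x_i=k$ independently with probability $\nu=32K_0/(\gamma\sqrt N)$, and replace its count by $k+\sigma_i$. Call the new signal vector $x'$ and the full count vector $X'$. Let $n(\sigma')$ count the selected indices at which $\sigma'$ disagrees with $\sigma$. By (14),
$$
\pi_{x'}(\sigma')\propto\pi_x(\sigma')e^{-\Delta n(\sigma')}.
$$
Fix $(\sigma,x)$ satisfying (19). We bound the unnormalized weights on the right, keeping the classes defined by $(\sigma,x)$.

The $\pi_x$-average of $n(\sigma')$ over near vectors has expectation at most $\nu\delta N$. With probability at least $1-\eta$ it is at most $\nu\delta N/\eta$. Jensen's inequality and (13) then bound the near weight below by
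$$qe^{-\nu\gamma N/8}\ge\tfrac12e^{-7K_0\sqrt N}.$$
The far weight has expectation at most $(1-\nu/2)^{\gamma N/2}\le e^{-8K_0\sqrt N}$. With probability at least $1-\eta$ it is at most $\eta^{-1}e^{-8K_0\sqrt N}$. The remaining weight is at most $\mu$. For large $N$, we conclude that
$$
\Pr\{q(\sigma,x')\ge1-\eta\}\ge1-4\eta . \tag{20}
$$

The perturbation is nevertheless hard to detect. Let $\mathcal F$ record $\sigma$, all detector and anchor counts, the set of faulty signals, and their counts. Given $\mathcal F$, the other signals are independent and take values in $\{k,k+\sigma_i\}$. By (2), both probabilities are bounded away from zero. The perturbation preserves independence and changes each probability by at most $\nu$. For any set $S$ of nodes, the conditional likelihood ratio $\ell_S$ of $X'_S$ relative to $X_S$ therefore satisfies
$$
E(\ell_S^2\mid\mathcal F)\le(1+C\nu^2)^{\min(|S|,N)}\le\exp\{C_2\min(|S|,N)/N\}, \tag{21}
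$$
for a constant $C_2$.

**Step 7. Proof of (a).** We need an isoperimetric inequality due, up to constants, to Margulis (1974) and Talagrand (1993). Tillich and Zémor (2000) applied such inequalities to decoding thresholds. We include the standard induction.

**Lemma 4.** *Let $\mathcal A\subseteq\{0,1\}^n$ have probability $p$ under a product measure. Let $n_{\mathcal A}(u)$ count the neighbors of $u$ on the opposite side of $\mathcal A$. Then $E\sqrt{n_{\mathcal A}}\ge p(1-p)$, and hence $\sqrt n\,\Pr(n_{\mathcal A}>0)\ge p(1-p)$.*

*Proof.* The case $n=0$ is trivial. Let the two sections in the last coordinate have probabilities $p_0,p_1$ and weights $v,1-v$. That coordinate contributes to $n_{\mathcal A}$ with probability at least $|p_0-p_1|$. Convexity of the Euclidean norm and induction give
$$
\big(E\sqrt{n_{\mathcal A}}\big)^2\ge\{p(1-p)-v(1-v)(p_0-p_1)^2\}^2+(p_0-p_1)^2\ge p^2(1-p)^2. \qquad ∎
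$$

Given $\mathcal F$, let $\mathcal A=\{x:q(\sigma,x)\ge1/2\}$. By (19), (20) and Markov's inequality, with probability at least $1-12\eta$,
$$
\Pr(x\in\mathcal A\mid\mathcal F)\le\tfrac12\le\Pr(x'\in\mathcal A\mid\mathcal F).
$$
On this event, (21) and Cauchy–Schwarz give $\Pr(x\in\mathcal A\mid\mathcal F)\ge e^{-C_2}/4$. Lemma 4 then places $x$ on the boundary of $\mathcal A$ with conditional probability at least $c/\sqrt N$. At a boundary point, (14) gives $q\ge e^{-\Delta}/2$ and $1-q\ge e^{-\Delta}/2$. Removing the exceptional event in (15), we obtain an event $\mathcal B$ with $\Pr(\mathcal B)\ge c/\sqrt N$ on which the near and far masses are both at least $e^{-\Delta}/4$.

The statistic $\sum_{i:x_i=k}\sigma_i\sigma_i'$ differs by at least $\gamma N/2$ between any near vector and any far vector. On $\mathcal B$, its variance under $\pi_x$ is thus at least $cN^2$. Put
$$
\Theta_{ij}=\operatorname{cov}(\sigma_i,\sigma_j\mid X)^2\,1(x_i=x_j=k)\in[0,1].
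$$
Expanding the variance, applying Cauchy–Schwarz and dropping the $N$ diagonal terms gives $\sum_{i\ne j}\Theta_{ij}\ge c_1N^2$ on $\mathcal B$, for some $c_1>0$. At least $c_1N^2/2$ ordered pairs therefore have $E(\Theta_{ij}\mid\mathcal B)\ge c_1/2$, and so $E\Theta_{ij}\ge c/\sqrt N$.

No two signals are adjacent in $G$. Also, $\lambda_i$ is an affine function of $\sigma_i$ with slope bounded away from zero. Inequality (4) gives $I_{ij}\ge c/\sqrt N$ for these pairs.

**Step 8. Proof of (b).** Let $\hat\sigma_i(x)=\sum_{\sigma'}\pi_x(\sigma')\sigma_i'$. Then
$$
\frac1N\sum_i\sigma_i\hat\sigma_i(x)=1-\frac2N\sum_{\sigma'}\pi_x(\sigma')\,d(\sigma,\sigma').
$$
By (19), the expectation of this quantity is at most $1-\gamma(1-3\eta)$. By (20), its expectation at $x'$ is at least $1-2(\delta+5\eta)\ge1-12\eta$. The numbers
$$
\zeta_i=E[\sigma_i\{\hat\sigma_i(x')-\hat\sigma_i(x)\}]
$$
thus have average at least $\gamma/2$. Each is at most $2$, so at least $\gamma N/8$ signals have $\zeta_i\ge\gamma/4$.

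Fix such a signal $i$ and a set $S$ not containing it. We may add the bounded set $\mathcal N(i)$ to $S$, since this cannot increase $J_i(S)$. Put $\bar\sigma_i(X)=E(\sigma_i\mid X_i,X_S)$. By the triangle inequality, (21) and Cauchy–Schwarz,
$$
\begin{aligned}
\gamma/4&\le E|\hat\sigma_i(x)-\bar\sigma_i(X)|+E|\hat\sigma_i(x')-\bar\sigma_i(X')|+\big|E[\sigma_i\{\bar\sigma_i(X')-\bar\sigma_i(X)\}]\big|\\
&\le(1+e^{C_2/2})\big[E\{\hat\sigma_i(x)-\bar\sigma_i(X)\}^2\big]^{1/2}+\big\{e^{C_2(|S|+1)/N}-1\big\}^{1/2}.
\end{aligned}
$$
There is $c_2>0$ such that the last term is at most $\gamma/8$ whenever $|S|\le c_2N$ and $N$ is large. For every such $S$, it follows that $E(m_i-\bar m_i)^2\ge c$.

We have $|m_i-\bar m_i|\le e^T$, and (2) gives $EX_i\le L$. Restricting the expectation to $X_i\le K$ therefore loses at most $c/2$ for a sufficiently large constant $K$. Inequality (3) bounds $J_i(S)$ below by a positive constant.

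Finally, given a large $P$, take the largest multiple $N$ of $r$ for which the construction has at most $P$ nodes. Add isolated Poisson(1) nodes to reach $P$. Being independent of the rest, they do not affect either lower bound. Since $N\asymp P$, both (a) and (b) follow. ∎
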